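\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\square$\par\medskip}

\begin{document}
\title{The price of trimming is a constant factor: prediction bounds for the penalized least trimmed squares on arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The penalized least trimmed squares (LTS) estimator fits $h$ of the $n$ observations and chooses them itself. Zuo (2025) measured its prediction error on the chosen rows. His bound pays for all $\binom nh$ possible choices, and it does not tend to zero when a fixed fraction is trimmed. We ask what the choice really costs on the worst design.

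It costs at most a constant factor. For Gaussian errors, every design matrix, every even convex penalty and every $n/2\le h<n$, the LTS satisfies on its retained rows the basic prediction bound of untrimmed penalized least squares, up to absolute constants. In particular the ordinary LTS has error $O(\sigma^2\rank(X)/n)$, with no logarithm and no condition on $X$. Adversarial rows add one explicit term. The statement becomes false if the error is measured on all rows, or if the penalty is not even. The proof rests on a dimension-free covering theorem for symmetric convex sets.

\medskip\noindent\textbf{Key words and phrases:} penalized least trimmed squares, arbitrary design, finite sample prediction error, offset complexity, covering numbers, leverage.
\end{abstract}

\section{Introduction}

\subsection{The estimator and its error on the retained rows}

Consider the model
\begin{equation}\label{model}
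Y=X\beta_0+e,\qquad e\sim N(0,\sigma^2I_n),
\end{equation}
where $X$ is an arbitrary deterministic $n\times p$ matrix. An intercept, if present, is one of its columns. Let $r_i(\beta)$ be the $i$th residual at $\beta$, and fix an integer $h$ with $n/2\le h<n$.

\hd{Definition 1.1} A \emph{penalty} is an even convex function $\pen:\R^p\to[0,\infty]$ with $\pen(0)=0$. A \emph{penalized LTS fit} is a minimizer $(\widehat\beta,\widehat S)$ of
\[
Q(\beta,S)=\sum_{i\in S}r_i^2(\beta)+\pen(\beta),\qquad \beta\in\R^p,\quad S\subset\{1,\dots,n\},\ |S|=h.
\]
A pair $(\beta,S)$ is \emph{competitive} if $Q(\beta,S)\le\min_{S'}Q(\beta_0,S')$.
\medskip

The zero penalty gives the LTS of Rousseeuw (1984). The family
\begin{equation}\label{enet}
\pen(\beta)=n\lambda_1\|\beta\|_\gamma^\gamma+n\lambda_2\|\beta\|_2^2,\qquad\gamma\ge1,
\end{equation}
is that of Zuo (2025) (Z25). It contains the estimators of Alfons et al.\ (2013) and Kurnaz et al.\ (2018). Definition 1.1 also covers total variation, group and nuclear norms, and symmetric convex constraints.

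Minimizers need not be unique: the location data $-1,0,1$ with $h=2$ and no penalty have two. Our bounds hold for all competitive pairs at once, and hence for every minimizer.

Write $\|\cdot\|$ for the Euclidean norm, and $v_S$ for the vector $v$ with its coordinates outside $S$ set to zero. Z25 proposed to judge the fit by $n^{-1}\|(X\widehat\beta-X\beta_0)_{\widehat S}\|^2$, which we call the \emph{retained error}. With $L=\binom nh$, normalized columns and the lasso penalty, his bound at a fixed confidence level has order
\[
\sigma\|\beta_0\|_1\sqrt{\log(pL)/n}+\sigma^2\sqrt{(\log L)/n},
\]
and he reads the second term as the cost of robustness. When $h/n$ is fixed, $\log L$ has order $n$ and neither term tends to zero.

\subsection{What does trimming cost on the worst design?}

Untrimmed least squares has a prediction bound that asks nothing of the design. Let $g\sim N(0,I_n)$ and put
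\[
\Gamma(\sigma)=\E\sup_{b\in\R^p}\big\{2\sigma\ip g{Xb}-\|Xb\|^2-\pen(b)\big\}.
\]
This is the expected drop of the penalized least squares objective when it is fitted to pure noise. It is an offset complexity in the sense of Liang et al.\ (2015). Without a penalty it equals $\sigma^2\rank(X)$. For $b=(\beta-\beta_0)/2$, evenness and convexity give
\begin{equation}\label{even}
\pen(\beta_0)-\pen(\beta)\le2\pen(\beta_0)-2\pen(b).
\end{equation}
The penalized least squares estimator $\widetilde\beta$ therefore has $4\|Xb\|^2\le4\ip e{Xb}+2\pen(\beta_0)-2\pen(b)$, so that
\begin{equation}\label{ls}
\E\|X\widetilde\beta-X\beta_0\|^2\le4\{\pen(\beta_0)+\Gamma(\sigma)\}.
\end{equation}

\emph{Does \eqref{ls} survive on the retained rows when the estimator may discard any half of the sample?} Theorem 3.1 shows that it does, once the factor $4$ and the noise level inside $\Gamma$ are multiplied by absolute constants.

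Earlier finite sample results for trimmed or bounded losses are mainly of two kinds. Some restrict the design. Bhatia et al.\ (2015) assume subset strong convexity, Yang et al.\ (2018) assume restricted strong convexity, and Mei et al.\ (2018) take sub-Gaussian random rows.

Others allow every design and use Vapnik--Chervonenkis (VC) theory. The closest is Baraud, Birg\'e and Sart (2017) (BBS17). They bound the Hellinger loss of $\rho$-estimators, which under \eqref{model} is equivalent to $\sum_i\min(\Delta_i^2/\sigma^2,1)$ for the vector $\Delta$ of prediction errors. In a $p$-dimensional linear model their bound has order $p\log(en/p)$. The same logarithm appears in the localized complexity of truncated linear functions in Mourtada et al.\ (2021). Theorem 3.1 bounds this loss as well, without the logarithm, and it is not confined to classes of small VC dimension.

Section 2 contains two geometric theorems. Section 3 derives the prediction and estimation bounds and shows which of their features are necessary. Section 4 gives closing comments, and the Appendix holds the proofs. The letters $c,C$ denote positive absolute constants that may change from line to line.

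\section{Cylinders and exceptional rows}

Let $B$ be the Euclidean unit ball of $\R^n$, and let $w(A)=\E\sup_{v\in A}\ip gv$ be the Gaussian width. In this section $K=-K\subset\R^n$ is nonempty, compact and convex,
\[
G(K)=\E\max_{v\in K}\{2\ip gv-\|v\|^2\},
\]
and $m$ is any number with $m\ge\max\{1,G(K)\}$. One should think of $K$ as a set of possible prediction errors. The first result implies that deleting rows cannot make it more complex.

\hd{Lemma 2.1} For every symmetric matrix $T$ with $0\preceq T\preceq I$ we have $G(TK)\le G(K)$. Consequently $w(TK\cap rB)\le r\sqrt m$ for all $r\ge\sqrt m$.

\hd{Proof:} This is an application of the Gaussian Poincar\'e inequality, given in the Appendix.\pend

\hd{Theorem 2.1} There are a subspace $V$ with $\dim V\le4m$ and a set $\mathcal A\subset\R^n$ with $|\mathcal A|\le e^{Cm}$ such that
\[
K\subset\bigcup_{a\in\mathcal A}\big(a+V+2\sqrt m\,B\big).
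\]

\hd{Proof:} We contract $K$ until the nearest-point map has mean Jacobian at most $I/2$, and then bound the local widths of the image. The Appendix has the details.\pend

A trimmed loss does not register how large a large error is. The relevant size of an error vector is therefore
\[
N(v)=\sum_{i=1}^n\min(v_i^2,1).
\]
A vector with $N(v)\le k$ may have up to $k$ arbitrarily large coordinates. A union bound over their positions costs $k\log(en/k)$, whereas the loss has a drift of order only $k$. The next theorem reduces the cost to $Cm$.

\hd{Theorem 2.2} There is an absolute constant $C_1\ge1$ with the following property. For each $k\ge m$ there is a random set $J\subset\{1,\dots,n\}$, always of size at most $C_1k$, such that
\[
\PP\big(\|v_{J^c}\|^2\le C_1k\big)\ge e^{-C_1m}\qquad\text{for every $v\in K$ with $N(v)\le k$}.
\]

\hd{Proof:} Theorem 2.1 reduces the claim to a subspace, where $J$ is built from leverages relative to a random subsample. See the Appendix.\pend

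\hd{Remarks 2.1}

\textbf{(i)} Theorem 2.1 is a relative of the $M$-ellipsoid theorem of Milman (1986), with $G(K)$ in place of the ambient dimension. Isolating the linear term of a Hermite expansion is the $K$-convexity method (Pisier, 1989). Klartag and Milman (2022) obtained a position of a convex body from a fixed point theorem. Mourtada (2023) proved a comparison inequality in the spirit of Lemma 2.1 for the Wills functional. That functional is infinite on nonzero subspaces, whereas $G$ equals the dimension there.

\textbf{(ii)} For a $d$-dimensional subspace, Clarkson et al.\ (2019) found a single set of about $dk$ rows, up to logarithms, that contains the large coordinates of every $v$ with $N(v)\le k$. Theorem 2.2 uses many sets, each of size $O(k)$. Its sampling step combines the method of Clarkson and Shor (1989) with the leverage estimate of Cohen et al.\ (2015).

\section{Prediction and estimation bounds for arbitrary designs}

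\subsection{Prediction error}

Let $c_\tau(s)=\max\{-\tau,\min(s,\tau)\}$. We first turn Section 2 into a bound on empirical processes.

\hd{Lemma 3.1} Let $\Lambda\ge1$ and $a(x)=\Lambda(1+|x|)$. Suppose that $H:\R^2\to\R$ is continuous, that $H(x,0)=0$, and that for all $x,s,s'$
\begin{align}
|H(x,s)-H(x,s')|&\le a(x)\,|c_{a(x)}(s)-c_{a(x)}(s')|,\tag{H1}\\
\E H(g_1,s)&\le-\min(s^2,1)/\Lambda.\tag{H2}
\end{align}
Then there are $\theta,C_0>0$, depending only on $\Lambda$, such that every $K$ as in Section 2 satisfies
\[
\log\E\exp\Big(\theta\sup_{v\in K}\sum_{i=1}^nH(g_i,v_i)\Big)\le C_0\{G(K)+1\}.
\]

\hd{Proof:} The rows in $J$ and the rows outside $J$ are treated separately in the Appendix.\pend

The next two lemmas bring the LTS into this form, uniformly in $h$. For $q\ge2/3$ put
\[
Z(x,s)=\min(x^2,q^2)-\min\{(x-s)^2,q^2\},\qquad \psi(x,s)=\min\{s^2,(|x|+q)^2/4\}.
\]

\hd{Lemma 3.2} There are absolute constants $\eta\in(0,1/2]$ and $\Lambda$ such that, for every $q\ge2/3$, some $H$ satisfying the hypotheses of Lemma 3.1 has $H\ge Z+\eta\psi$.

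\hd{Proof:} See the Appendix.\pend

\hd{Lemma 3.3} Let $1\le\nu\le n/2$, define $q$ by $\PP(|g_1|>q)=\nu/n$, and put $\Psi(x)=\sum_i\min(g_i^2,x)-\nu x$. Then $2/3\le q\le\sqrt{2\log(n/\nu)}$. For $t\ge1$, with probability at least $1-4e^{-t}$,
\[
\sup_{x\ge0}\Psi(x)\le\Psi(q^2)+Ct.
\]

\hd{Proof:} See the Appendix.\pend

The main result allows contamination. An adversary who sees $e$ may replace the covariates and responses in a set $\mathcal O$ of at most $n_0$ rows, where $0\le n_0<n-h$ is an integer. The objective $Q$ is computed from the altered sample, while $X$ still denotes the original design.

\hd{Theorem 3.1} There are absolute constants $C$ and $\kappa$ such that the following holds for every $X$, every penalty with $\pen(\beta_0)<\infty$, every $n/2\le h<n$ and every $\delta\in(0,1)$. With probability at least $1-\delta$, each competitive pair $(\beta,S)$, with $\Delta=X(\beta-\beta_0)$, satisfies
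\begin{multline}\label{main}
\|\Delta_{S\setminus\mathcal O}\|^2+\sum_{i=1}^n\min(\Delta_i^2,\sigma^2)\\
\le C\Big\{\pen(\beta_0)+\Gamma(\kappa\sigma)+\sigma^2n_0\log\frac n{n-h-n_0}+\sigma^2\log\frac2\delta\Big\}.
\end{multline}

\hd{Proof:} See the Appendix.\pend

For the examples take $n_0=0$, and let $\mathrm{Err}$ be $1/n$ times the left side of \eqref{main} at a minimizer. Thus $\mathrm{Err}$ dominates the retained error.

\hd{Corollary 3.1} Each of the following holds with probability at least $1-\delta$.

(i) For the ordinary LTS, $\mathrm{Err}\le C\sigma^2\{\rank(X)+\log(2/\delta)\}/n$.

(ii) Let $d(\lambda_2)=\sum_j\mu_j/(\mu_j+\lambda_2)$, where the $\mu_j$ are the nonzero eigenvalues of $X^\top X/n$. For the penalty \eqref{enet},
\[
\mathrm{Err}\le C\Big\{\lambda_1\|\beta_0\|_\gamma^\gamma+\lambda_2\|\beta_0\|^2+\sigma^2\,\frac{d(\lambda_2)+\log(2/\delta)}n\Big\}.
\]

(iii) If $\gamma=1$, the columns of $X$ have norm at most $\sqrt n$, and $\lambda_1\ge5\kappa\sigma\sqrt{\log(2p)/n}$, then (ii) holds without the term $d(\lambda_2)$.

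(iv) Let $1\le s\le p$, and let $\beta_0$ have at most $s$ nonzero entries. For the ordinary LTS restricted to such vectors, $\mathrm{Err}\le C\sigma^2\{s\log(ep/s)+\log(2/\delta)\}/n$.

\hd{Proof:} Each part is an estimate of $\Gamma$, carried out in the Appendix.\pend

The next result shows that the order in (i) is attained, that the retained rows cannot be replaced by all rows, and that evenness is needed.

\hd{Proposition 3.1} Let $n_0=0$.

(i) Suppose the hat matrix of $X$ has constant diagonal. The ordinary LTS, with ties between subsets broken in a fixed order, has $\E\|\Delta_{\widehat S}\|^2\ge\sigma^2\rank(X)/2$.

(ii) Fix $2\le h<n$ and $p=1$. The ordinary LTS has $\sup_X\E\|\Delta\|^2=\infty$.

(iii) Let $X=I_n$ and $\beta_0=0$. There is a convex function $\pen\ge0$ with $\pen(0)=0$ such that $\Gamma(\sigma)\le4\sigma^2$ for all $\sigma$, while every minimizer has $\E\|\Delta_{\widehat S}\|^2\ge n\sigma^2/64$.

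\hd{Proof:} See the Appendix.\pend

\hd{Remarks 3.1}

\textbf{(i)} Corollary 3.1(iii) has the design assumption of Theorem 3.1 of Z25. The quantity $L$ is gone from both the tuning parameter and the bound.

\textbf{(ii)} The second term on the left of \eqref{main} also covers the discarded rows. The ordinary LTS may discard $n/2$ rows, but its prediction error exceeds $\sigma$ on at most $C\{\rank(X)+\log(2/\delta)\}$ rows.

\textbf{(iii)} Let $\rho$ be even, Lipschitz, nondecreasing on $[0,\infty)$, constant outside a bounded interval and nonconstant on $[0,2/3]$. Tukey's biweight is an example. For small $\eta>0$, the function $H(x,s)=\rho(x)-\rho(x-s)+\eta\min(s^2,1)$ satisfies (H1), and by \eqref{shift} below it satisfies (H2). Hence \eqref{even} and \eqref{xi} below apply to any minimizer of $\sigma^2\sum_i\rho(r_i/\sigma)+\pen$. On uncontaminated data its loss $\sum_i\min(\Delta_i^2,\sigma^2)$ obeys the bound in \eqref{main}, with constants depending only on $\rho$.

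\subsection{Estimation error}

Estimating $\beta_0$ does require a condition on the design. Z25 imposes one on all $\binom nh$ submatrices with $h$ rows. For the ordinary and the subset-constrained LTS, it is enough that the design withstand a number of deletions that does not depend on $h$.

\hd{Theorem 3.2} In the setting of Corollary 3.1(iv), and with its constant $C$, put $k=C\{s\log(ep/s)+\log(2/\delta)\}$. Suppose that, for some $\phi>0$,
\[
\|(Xu)_{A^c}\|^2\ge n\phi^2\|u\|^2
\]
whenever $|A|\le k$ and $u$ has at most $2s$ nonzero entries. Then, with probability at least $1-\delta$,
\[
\|\widehat\beta-\beta_0\|^2\le\frac{\sigma^2k}{n\phi^2}.
\]
The case $s=p$ is the ordinary LTS.

\hd{Proof:} With that probability, $\sum_i\min(\Delta_i^2,\sigma^2)\le\sigma^2k$. The set $A=\{i:|\Delta_i|>\sigma\}$ then has $|A|\le k$ and $\|\Delta_{A^c}\|^2\le\sigma^2k$. Take $u=\widehat\beta-\beta_0$.\pend

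\section{Concluding remarks}

On the rows it keeps, the LTS inherits the least squares guarantee \eqref{ls}, although it searches exponentially many subsets. Proposition 3.1(ii) supports the choice of loss in Z25, since on all rows no design-free bound exists.

The result has three limitations. It compares the LTS with the bound \eqref{ls}, and the actual least squares risk at a given $\beta_0$ can be smaller, as it is for the lasso under a restricted eigenvalue condition. It concerns fits whose objective is no worse than that of $\beta_0$, and says nothing about other local minima. Finally, the constants have not been optimized. We do not know the best constant in Corollary 3.1(i) as a function of $h/n$, or which designs attain it.

\section{Appendix: proofs}

We use the following standard facts. Here $\varepsilon_i$ are independent random signs. For (T1)--(T3) see Ledoux and Talagrand (1991) and Boucheron et al.\ (2013).

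\smallskip\noindent(T1) \emph{Sudakov's inequality.} A bounded set $A\subset\R^n$ can be covered by at most $\exp\{Cw(A)^2/r^2\}$ balls of radius $r$ centered in $A$.

\smallskip\noindent(T2) If $f$ is $\ell$-Lipschitz, then $\operatorname{Var}f(g)\le\E\|\nabla f(g)\|^2$ and $\log\E e^{f(g)}\le\E f(g)+\ell^2/2$.

\smallskip\noindent(T3) Let $\Phi$ be convex and increasing. For independent integrable processes $\xi_i(v)$,
\[
\E\Phi\Big(\sup_v\Big|\sum_i\{\xi_i(v)-\E\xi_i(v)\}\Big|\Big)\le\E\Phi\Big(2\sup_v\Big|\sum_i\varepsilon_i\xi_i(v)\Big|\Big).
\]
For bounded $A\subset\R^n$ and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$,
\[
\E\Phi\Big(\sup_{v\in A}\Big|\sum_i\varepsilon_i\varphi_i(v_i)\Big|\Big)\le\E\Phi\Big(2\sup_{v\in A}\Big|\sum_i\varepsilon_iv_i\Big|\Big).
\]

\noindent(T4) For a subspace $V$, a vector $a$, a set of rows $J$ and $\tau>0$,
\[
\E\sup_{v\in a+V}\Big|\sum_{i\in J}\varepsilon_ic_\tau(v_i)\Big|\le C\tau\sqrt{(1+\dim V)|J|}.
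\]
This is the entropy integral for a VC-subgraph class (van der Vaart and Wellner, 1996, Corollary 2.2.8, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18).

\smallskip
We also need some properties of the nearest-point map $\Pi_K$ onto $K$. It is odd and $1$-Lipschitz, and it is the gradient of a convex function. Its Jacobian is therefore symmetric, with $0\preceq\nabla\Pi_K\preceq I$, almost everywhere. Write $\Pi=\Pi_K(g)$. Gaussian integration by parts gives
\[
M_K:=\E[\Pi g^\top]=\E\nabla\Pi_K(g).
\]
For $u\in K$ we have $\ip{g-\Pi}u\le\ip{g-\Pi}\Pi$, and $u=0$ gives $\|\Pi\|^2\le\ip g\Pi$. Since $G(K)=2\E\ip g\Pi-\E\|\Pi\|^2$, it follows that
\begin{equation}\label{proj}
\E\|\Pi\|^2\le\tr M_K\le G(K),\qquad\E\sup_{u\in K}\ip{g-\Pi}u\le G(K).
\end{equation}

\hd{Proof of Lemma 2.1}

The matrix $T$ is a product of maps $T_t=I-(1-t)uu^\top$ with $\|u\|=1$ and $0\le t\le1$. It suffices to show that $G(T_tK)$ is nondecreasing in $t$. The function
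\[
f(t)=\max_{v\in K}\{2\ip g{T_tv}-\|T_tv\|^2\}
\]
is Lipschitz on $[0,1]$, with an integrable constant. At a point $t\in(0,1)$ of differentiability, its derivative can be computed with a maximizer $v$ held fixed. With $\Pi=\Pi_{T_tK}(g)=T_tv$, this gives
\[
f'(t)=\frac2t\big\{\ip gu\ip\Pi u-\ip\Pi u^2\big\}.
\]
Since $\Pi$ is odd, $\E\Pi=0$. By (T2) and $(\nabla\Pi)^2\preceq\nabla\Pi$,
\[
\E\ip\Pi u^2\le\E\,u^\top(\nabla\Pi)^2u\le\E\,u^\top(\nabla\Pi)u=\E\ip gu\ip\Pi u.
\]
Integrating over $t$ and using Fubini's theorem proves the monotonicity.

If $v\in TK\cap rB$, then $v\sqrt m/r$ lies in $TK$ and has squared norm at most $m$. Hence $2(\sqrt m/r)\,w(TK\cap rB)-m\le G(TK)\le m$, which is the second claim.\pend

\hd{Proof of Theorem 2.1}

\emph{Step 1: a position.} The symmetric matrices with $0\preceq T\preceq I$ form a compact convex set. The map $T\mapsto(I-2M_{TK})_+$, where $+$ denotes the spectral positive part, sends this set into itself. It is continuous, because $\Pi_{TK}(x)$ is bounded and continuous in $T$. Brouwer's theorem gives a matrix with $T=(I-2M)_+$, where $M=M_{TK}$.

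Suppose $Tu=0$. Then $TK\perp u$, so $Mu=0$. The fixed point equation now gives $Tu=u$, whence $u=0$. Thus $T$ is invertible, and therefore
\[
T=I-2M,\qquad0\preceq M\preceq I/2.
\]
By \eqref{proj} and Lemma 2.1, $\tr M\le m$. Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue above $1/4$. Then $\dim V\le4m$, and $T\succeq I/2$ on $V^\perp$. Hence
\[
T^{-1}(\sqrt mB)\subset V+2\sqrt mB.
\]
It remains to cover $K'=TK$ by $e^{Cm}$ balls of radius $\sqrt m$.

\emph{Step 2: local widths.} We claim that
\begin{equation}\label{cube}
w(K'\cap t\sqrt mB)\le4m\,t^{1/3}\qquad(t\ge1).
\end{equation}
Let $v(g)$ be the almost surely unique maximizer of $\ip g\cdot$ on $K'\cap t\sqrt mB$. It is an odd function of $g$. Put $A=\E[v(g)g^\top]$, so that $\tr A$ is the left side of \eqref{cube}.

For a unit vector $u$, let $g'=g-2\ip guu$. The definition of $v$ gives $\ip{v(g)-v(g')}{g-g'}\ge0$, and taking expectations gives $u^\top Au\ge0$. Computing in an eigenbasis of $M$, we obtain $\tr(AM)\le\frac12\tr A$.

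Let $\widetilde g$ be an independent copy of $g$, let $0<\rho\le1$, and set
\[
\bar v(g)=\E\big[v(\rho g+\sqrt{1-\rho^2}\,\widetilde g)\mid g\big]\in K'.
\]
This averaging multiplies the Hermite component of degree $j$ by $\rho^j$, and $v$ has only odd components. Therefore
\[
\bar v(g)=\rho Ag+z(g),\qquad\E\ip gz=0,\qquad\E\|z\|^2\le\rho^6t^2m.
\]
Apply \eqref{proj} to $K'$, with $\Pi=\Pi_{K'}(g)$, and use the Cauchy--Schwarz inequality:
\[
m\ge\E\ip{g-\Pi}{\bar v}=\rho\tr A-\rho\tr(AM)-\E\ip\Pi z\ge\tfrac\rho2\tr A-\rho^3tm.
\]
The choice $\rho=t^{-1/3}$ gives \eqref{cube}.

\emph{Step 3: covering.} Let $\mathcal N_j$ be the least number of balls of radius $2^j\sqrt m$, centered in $K'$, that cover $K'$. For $a\in K'$, symmetry and convexity give
\[
(K'-a)\cap2^{j+1}\sqrt mB\subset2\,(K'\cap2^j\sqrt mB).
\]
By \eqref{cube} the set on the left has width at most $8m2^{j/3}$. So (T1) yields $\mathcal N_j\le\mathcal N_{j+1}\exp(Cm2^{-4j/3})$. Since $\mathcal N_j=1$ for large $j$, we conclude that $\mathcal N_0\le e^{Cm}$.\pend

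\hd{Proof of Theorem 2.2}

Write $\mathcal L(v)=\{i:|v_i|>1\}$. Both $|\mathcal L(v)|$ and $\|v_{\mathcal L(v)^c}\|^2$ are at most $N(v)$. The function $\sqrt N$ is subadditive and is bounded by the Euclidean norm.

\emph{Step 1: subspaces.} Let $V$ be a subspace with $\dim V\le d$, where $1\le d\le k$. We construct a random set $J$ with $|J|\le25k$ such that
\begin{equation}\label{sub}
\PP(\|f_{J^c}\|\le2\sqrt k)\ge e^{-Cd}\qquad\text{for all $f\in V$ with $N(f)\le k$}.
\end{equation}
For a set of rows $R$, put
\[
\ell_i(R)=\sup\{f_i^2:f\in V,\ \|f_R\|\le1\}\in[0,\infty].
\]
For $i\in R$ these are the diagonal entries of the orthogonal projection onto $\{f_R:f\in V\}$. Hence $\sum_{i\in R}\ell_i(R)\le d$. For $i\notin R$, reading $\infty/\infty$ as $1$,
\[
\ell_i(R\cup\{i\})=\frac{\ell_i(R)}{1+\ell_i(R)}\ge\tfrac12\min\{\ell_i(R),1\}.
\]

Call $R$ \emph{good} if $\sum_{i=1}^n\min\{\ell_i(R),1\}\le24k$. For good $R$ define
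\[
J_R=\{i:\ell_i(R)>1\},\qquad V_R=\{f\in V:N(f)\le k,\ \|f_R\|^2\le2d\}.
\]
Then $|J_R|\le24k$. For $f\in V$, the vector $f_{J_R^c}$ is a linear function of $f_R$, with squared Hilbert--Schmidt norm $\sum_{i\notin J_R}\ell_i(R)\le24k$. So $\{f_{J_R^c}:f\in V_R\}$ has width at most $\sqrt{48dk}$. By (T1), $V_R$ splits into at most $e^{Cd}$ nonempty classes within which $\|(f-f')_{J_R^c}\|\le\sqrt k$. Fix a representative of each class.

Now put each row in $R$ independently with probability $\alpha=d/(2k)$. If $R$ is not good, set $J=\emptyset$. Otherwise choose a class uniformly at random, let $f^\circ$ be its representative, and set $J=J_R\cup\mathcal L(f^\circ)$. Every $f$ in the chosen class has $\|f_{J^c}\|\le2\sqrt k$.

Fix $f\in V$ with $N(f)\le k$. The event $R\cap\mathcal L(f)=\emptyset$ has probability at least $(1-\alpha)^k\ge e^{-d}$. Let $\E'$ denote expectation given this event. The rows outside $\mathcal L(f)$ are still sampled independently, so
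\[
\E'\sum_{i\notin R\cup\mathcal L(f)}\ell_i(R\cup\{i\})=\frac{1-\alpha}\alpha\,\E'\sum_{i\in R}\ell_i(R)\le2k.
\]
It follows that $\E'\sum_i\min\{\ell_i(R),1\}\le k+d+4k\le6k$. Also $\E'\|f_R\|^2\le\alpha k=d/2$. By Markov's inequality, with conditional probability at least $1/2$ the set $R$ is good and $f\in V_R$. The class of $f$ is then chosen with probability at least $e^{-Cd}$. This proves \eqref{sub}.

\emph{Step 2: general $K$.} Take $V$ from Theorem 2.1. Let $J'$ be the set from Step 1 with parameters $4m$ and $36k$. In each cylinder of Theorem 2.1 that meets $\{v\in K:N(v)\le k\}$, fix a point of the intersection. Independently of $J'$, choose one of these cylinders uniformly at random, let $v^\circ$ be its point, and put $J=J'\cup\mathcal L(v^\circ)$.

Let $v\in K$ have $N(v)\le k$. With probability at least $e^{-Cm}$ the chosen cylinder contains $v$. In that case $v=v^\circ+f+z$ with $f\in V$ and $\|z\|\le4\sqrt m\le4\sqrt k$. Subadditivity gives $N(f)\le36k$. By \eqref{sub}, with conditional probability at least $e^{-Cm}$,
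\[
\|v_{J^c}\|\le\sqrt k+12\sqrt k+4\sqrt k.
\]
Since $|J|\le901k$, the theorem follows.\pend

\hd{Proof of Lemma 3.1}

In this proof constants may depend on $\Lambda$. Put $m=G(K)+1$ and $\bar H_i(s)=H(g_i,s)-\E H(g_i,s)$. Fix $k\ge m$ and a set $J$ with $|J|\le C_1k$. Consider the independent variables
\[
W_J=\sup_{v\in K}\sum_{i\in J}\bar H_i(v_i),\qquad W_J'=\sup_{v\in A_J}\sum_{i\notin J}\bar H_i(v_i),
\]
where $A_J=\{v_{J^c}:v\in K,\ \|v_{J^c}\|^2\le C_1k\}$.

\emph{Rows outside $J$.} The set $A_J$ is symmetric. Lemma 2.1, applied to a coordinate projection, gives $w(A_J)\le C\sqrt{mk}$. The function $H(g_i,\cdot)$ is $a(g_i)$-Lipschitz. Using (T3), with the contraction step taken conditionally on $g$,
\[
\E e^{\theta W'_J}\le\E\exp\Big(4\theta\Lambda\sup_{v\in A_J}\sum_i\varepsilon_i(1+|g_i|)v_i\Big).
\]
The vector $(\varepsilon_i(1+|g_i|))_i$ has the law of $g+\sgn g=\frac12(2g)+\frac12(2\sgn g)$, and $\sgn g=\sqrt{\pi/2}\,\E[g\mid\sgn g]$. By Jensen's inequality, replacing this vector by $3g$ can only increase the right side. Then (T2) gives
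\begin{equation}\label{out}
\log\E e^{\theta W'_J}\le C\theta\sqrt{mk}+C\theta^2k.
\end{equation}

\emph{Rows in $J$.} For $\tau\ge1$ we have
\begin{equation}\label{clip}
\E\sup_{v\in K}\Big|\sum_{i\in J}\varepsilon_ic_\tau(v_i)\Big|\le C\tau\sqrt{m|J|}.
\end{equation}
Indeed, (T4) gives this bound on each flat $a+V$ of Theorem 2.1. By the bounded differences inequality, the supremum over one flat is sub-Gaussian about its mean with variance proxy $\tau^2|J|$. Maximizing over $e^{Cm}$ flats therefore adds at most $C\tau\sqrt{m|J|}$. Moving $v$ a distance $2\sqrt m$ changes the sum by at most $2\sqrt{m|J|}$. This proves \eqref{clip}.

Now symmetrize $W_J$. By (H1), $|H(x,s)|\le a(x)^2$. The rows with $a(g_i)>\tau$ thus contribute at most $2|J|\,\E[a(g_1)^2;a(g_1)>\tau]\le Ck/\tau$ to the mean. On the other rows, $H(g_i,s)$ is a $\tau$-Lipschitz function of $c_\tau(s)$. So (T3) and \eqref{clip} give
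\[
\E W_J\le Ck/\tau+C\tau^2\sqrt{mk}.
\]
Reveal the $g_i$, $i\in J$, one at a time. The martingale difference of $W_J$ at row $i$ is at most $a(g_i)^2+\E a(g_i)^2$ in absolute value, and this bound is sub-exponential and independent of the past. Hence there is $\theta_0>0$ such that
\begin{equation}\label{in}
\log\E e^{\theta W_J}\le C\theta\big(k/\tau+\tau^2\sqrt{mk}\big)+C\theta^2k\qquad(0<\theta\le\theta_0).
\end{equation}

\emph{Averaging over $J$.} Let $U_k=\sup\{\sum_i\bar H_i(v_i):v\in K,\ N(v)\le k\}$, and draw $J$ from Theorem 2.2 independently of $g$. For every value of $g$,
\[
e^{\theta U_k}\le e^{C_1m}\,\E_J\,e^{\theta(W_J+W_J')}.
\]
Combine this with \eqref{out}, \eqref{in} and $\tau^2\sqrt{mk}\le k/\tau+\tau^5m$. Fixing $\tau$ large and $\theta$ small, in terms of $\Lambda$ only, we get
\[
\log\E e^{\theta U_k}\le Cm+\theta k/(4\Lambda)\qquad(k\ge m).
\]
Finally let $k_j=2^jm$. If $k_{j-1}<N(v)\le k_j$, then $\sum_i\E H(g_i,v_i)\le-k_j/(2\Lambda)$ by (H2). If $N(v)\le m$, this mean is at most $0$. Therefore
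\[
\E\exp\Big(\theta\sup_{v\in K}\sum_iH(g_i,v_i)\Big)\le e^{Cm}\Big(e^{\theta m/(4\Lambda)}+\sum_{j\ge1}e^{-\theta k_j/(4\Lambda)}\Big)\le e^{C_0m}.
\]
This is the claim.\pend

\hd{Proof of Lemma 3.2}

\emph{The mean.} We have
\[
-\E Z(g_1,s)=\int_0^q2y\,\{\PP(|g_1|\le y)-\PP(|g_1-s|\le y)\}\,dy,
\]
and the integrand is nonnegative. For $y\le2/3$, the bound $\cosh z\le e^{z^2/2}$ gives
\begin{equation}\label{shift}
\PP(|g_1-s|\le y)=\E\big[e^{-s^2/2}\cosh(sg_1);|g_1|\le y\big]\le e^{-s^2/4}\,\PP(|g_1|\le y).
\end{equation}
Hence $-\E Z(g_1,s)\ge c\min(s^2,1)$.

Put $u=\min(|s|,q)$. Since $|g_1-s|\ge|s|$ with probability at least $1/2$, we also have $-\E Z(g_1,s)\ge u^2/2-1$, which is at least $u^2/4$ when $u\ge2$. Thus $\E Z(g_1,s)\le-c_0u^2$ for all $s$, with an absolute constant $c_0\in(0,1]$. Moreover,
\[
\E\psi(g_1,s)\le\min\{s^2,(1+q^2)/2\}\le2u^2.
\]
Take $\eta=c_0/4$ and $F=Z+\eta\psi$. As $q\ge2/3$,
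\[
\E F(g_1,s)\le-c_0u^2/2\le-(c_0/5)\min(s^2,1).
\]

\emph{The shape of $F$.} The function $F$ is continuous, and $|\partial_sF|\le2|x|+3|s|$ for almost all $s$. In particular $|F(x,s)|\le32x^2$ when $|s|\le4|x|$.

On each of the two half-lines $|s|\ge4|x|$, the function $F(x,\cdot)$ is nonincreasing in $|s|$. If $|x|\ge q/3$, it is constant there, because $|s|\ge|x|+q$. Suppose $|x|<q/3$. For $4|x|\le|s|\le(|x|+q)/2$ we have $|x-s|<q$, so $F=2xs-(1-\eta)s^2$, which is nonincreasing in $|s|$. For larger $|s|$, the term $\psi$ is constant and $Z$ is nonincreasing in $|s|$.

\emph{The majorant.} For $\Lambda_0\ge4$ define $H(x,s)=F\big(x,c_{\Lambda_0(1+|x|)}(s)\big)$. Monotonicity gives $H\ge F$. The derivative bound gives (H1) for every $\Lambda\ge4\Lambda_0$.

For $|s|\le\Lambda_0$ we have $H=F$. Let $s>\Lambda_0$. If $4|x|\le\Lambda_0$, then $H(x,s)\le F(x,\Lambda_0)$. Otherwise $H(x,s)\le32x^2\le F(x,\Lambda_0)+64x^2$. Hence
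\[
\E H(g_1,s)\le-c_0/5+64\,\E[g_1^2;4|g_1|>\Lambda_0]\le-c_0/10
\]
for a large absolute $\Lambda_0$. Negative $s$ is symmetric. So (H2) holds with $\Lambda=\max(4\Lambda_0,10/c_0)$.\pend

\hd{Proof of Lemma 3.3}

The density of $g_1^2$ is proportional to $x^{-1/2}e^{-x/2}$. Therefore
\begin{equation}\label{haz}
\PP(g_1^2>x+y)\le e^{-y/2}\,\PP(g_1^2>x)\qquad(x,y\ge0).
\end{equation}
This gives the upper bound on $q$. The lower bound holds because the median of $|g_1|$ exceeds $2/3$.

Let $U(x)=\#\{i:g_i^2>x\}$. This is a binomial variable, with $\E U(q^2)=\nu$. The function $\Psi$ is concave with right derivative $U-\nu$, so
\begin{equation}\label{tan}
\Psi(x)-\Psi(q^2)\le\{U(q^2)-\nu\}(x-q^2).
\end{equation}
Put $y=C_2(\sqrt{t/\nu}+t/\nu)$, with $C_2$ a large absolute constant.

\emph{The range $x\le q^2$.} If $y\le q^2$, then \eqref{haz} gives $\E U(q^2-y)\ge\nu+\nu y/2$. By Chernoff's bound, $U(q^2-y)\ge\nu$ except with probability $e^{-t}$. On this event, and trivially if $y>q^2$, the maximum of $\Psi$ on $[0,q^2]$ is attained within distance $y$ of $q^2$. Also $\nu-U(q^2)\le\min(\nu,\sqrt{2\nu t})$ except with probability $e^{-t}$. By \eqref{tan}, the excess over $\Psi(q^2)$ is at most $y\min(\nu,\sqrt{2\nu t})\le Ct$.

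\emph{The range $x\ge q^2$.} Suppose first that $y\le1$, so that $t\le\nu$. By \eqref{haz}, $\E U(q^2+y)\le\nu-\nu y/4$. Bernstein's inequality gives $U(q^2+y)\le\nu$ and $U(q^2)-\nu\le C\sqrt{\nu t}$, except with total probability $2e^{-t}$. The excess is then at most $Cy\sqrt{\nu t}\le Ct$.

If $y>1$, then $\nu\le Ct$. The excess is at most $\sum_i(g_i^2-q^2)_+$, and \eqref{haz} gives $\E\exp\{(g_1^2-q^2)_+/4\}\le1+\nu/n$. So the sum is at most $4(\nu+t)\le Ct$, except with probability $e^{-t}$.\pend

\hd{Proof of Theorem 3.1}

Divide the responses and coefficients by $\sigma$, and replace the penalty by $\sigma^{-2}\pen(\sigma\,\cdot)$. We may then assume $\sigma=1$. Put $\nu=n-h-n_0$ and $t=\log(5/\delta)$. Take $q$ and $\Psi$ from Lemma 3.3, with $g=e$, and take $H$ from Lemma 3.2.

\emph{Step 1: a basic inequality.} Let $x$ be the $h$th smallest observed squared residual at $\beta_0$. The sum of the $h$ smallest equals
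\[
\sum_i\min\{r_i^2(\beta_0),x\}-(n-h)x\le\Psi(x).
\]
On the event of Lemma 3.3, this is at most $\sum_i\min(e_i^2,q^2)-\nu q^2+Ct$.

For a pair $(\beta,S)$ put $D=\sum_{i\in S\setminus\mathcal O}\{(e_i-\Delta_i)^2-q^2\}_+$. Outside $\mathcal O$ we have $r_i(\beta)=e_i-\Delta_i$, and at most $n-h+n_0$ rows lie outside $S\setminus\mathcal O$. Hence
\[
\sum_{i\in S}r_i^2(\beta)\ge D+\sum_{i=1}^n\min\{(e_i-\Delta_i)^2,q^2\}-(n-h+n_0)q^2.
\]
A competitive pair therefore satisfies
\[
D\le\sum_iZ(e_i,\Delta_i)+\pen(\beta_0)-\pen(\beta)+2n_0q^2+Ct.
\]
Add $\eta\sum_i\psi(e_i,\Delta_i)$ to both sides, and use Lemma 3.2 and \eqref{even}. This gives
\begin{equation}\label{basic}
D+\eta\sum_i\psi(e_i,\Delta_i)\le\Xi+2\pen(\beta_0)+2n_0q^2+Ct,
\end{equation}
where $\Xi=\sup_b\{\sum_iH(e_i,2(Xb)_i)-2\pen(b)\}$.

\emph{Step 2: the left side.} If $|\Delta_i|\le2(|e_i|+q)$, then $\Delta_i^2\le16\psi(e_i,\Delta_i)$. Otherwise $|e_i-\Delta_i|\ge|\Delta_i|/2+q$, so $\Delta_i^2\le4\{(e_i-\Delta_i)^2-q^2\}$. Also $\min(\Delta_i^2,1)\le9\psi(e_i,\Delta_i)$, since $q\ge2/3$. Thus the left side of \eqref{main} is at most $25/\eta$ times the left side of \eqref{basic}.

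\emph{Step 3: the supremum.} Let $\theta,C_0$ be as in Lemma 3.1, and put $\kappa=\max(1,2C_0/\theta)$. For integers $j\ge1$, the set $K_j=\{2Xb:\pen(b)\le j\}$ is symmetric and convex. If $\pen(b)\le j$ and $v=2Xb$, then
\[
2\ip gv-\|v\|^2\le\frac2\kappa\big\{2\kappa\ip g{Xb}-\|Xb\|^2-\pen(b)+j\big\}.
\]
So $G(\overline{K_j}\cap rB)\le2\{\Gamma(\kappa)+j\}/\kappa$ for every $r$. Apply Lemma 3.1 and let $r\uparrow\infty$. Splitting according to $j-1\le\pen(b)<j$, we obtain
\[
\E e^{\theta\Xi}\le\sum_{j\ge1}\exp\big[-2\theta(j-1)+C_0+\theta\{\Gamma(\kappa)+j\}\big]\le Ce^{\theta\Gamma(\kappa)}.
\]
By Markov's inequality,
\begin{equation}\label{xi}
\PP\{\Xi>\Gamma(\kappa)+Ct\}\le e^{-t}.
\end{equation}
Insert this and $q^2\le2\log(n/\nu)$ into \eqref{basic}. The exceptional events depend only on $e$ and have total probability at most $5e^{-t}=\delta$.\pend

\hd{Proof of Corollary 3.1}

Lowering the penalty can only raise $\Gamma$. For the penalty $n\lambda_2\|b\|^2$, maximizing a quadratic gives $\Gamma(\kappa\sigma)=\kappa^2\sigma^2d(\lambda_2)$, and $d(0)=\rank(X)$. This proves (i) and (ii).

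For (iii), let $P$ be the hat matrix. The supremum defining $\Gamma(\kappa\sigma)$ is at most $\kappa^2\sigma^2\|Pg\|^2$. It vanishes unless $2\kappa\sigma\|X^\top g\|_\infty>n\lambda_1$, an event of probability at most $2p(2p)^{-25/8}\le(2p)^{-2}$. Since $\E\|Pg\|^4\le3p^2$, the Cauchy--Schwarz inequality gives $\Gamma(\kappa\sigma)\le\kappa^2\sigma^2$.

For (iv), take a set of $s$ columns and add the support of $\beta_0$. Let the penalty be $0$ on vectors supported there and $\infty$ elsewhere. Then $\Gamma(\kappa\sigma)\le2\kappa^2\sigma^2s$. Every minimizer is competitive for one of these $\binom ps$ penalties. Apply Theorem 3.1 to each, with $\delta/\binom ps$ in place of $\delta$.\pend

\hd{Proof of Proposition 3.1}

By scaling, take $\sigma=1$.

(i) Let $P$ be the hat matrix, and let $P_S$ be the orthogonal projection onto $\{(Xb)_S:b\in\R^p\}$. The residual sum of squares of each subset is a function of $(I-P)e$, and hence so is $\widehat S$. On $\{\widehat S=S\}$,
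\[
\Delta_S=P_Se=(Pe)_S+P_S(I-P)e.
\]
Given $(I-P)e$, the second term is fixed. The first is centered, with expected squared norm $\sum_{i\in S}P_{ii}=h\rank(X)/n$.

(ii) Let $X=(R,1,\dots,1)^\top$. Consider the event that $1\le e_i\le1+1/(4n)$ for all $i\ge2$. Its probability is positive and does not depend on $R$. On it, the trimmed objective at $\beta_0+1$ is below $1/16$. So a minimizer has all retained residuals below $1/4$ in absolute value. It retains some row $i\ge2$, which forces $\widehat\beta-\beta_0>3/4$. Hence $\|\Delta\|^2\ge9R^2/16$ on this event, and we let $R\to\infty$.

(iii) Let $\pen$ be $0$ on the cone $\{\beta:\|(\beta_2,\dots,\beta_n)\|\le\beta_1/\sqrt n\}$ and $\infty$ elsewhere. A unit vector $v$ in the cone has $\ip gv\le|g_1|+\|g\|/\sqrt n$, so $\Gamma(1)\le4$. For large $R$, the vector $(R,e_2,\dots,e_n)$ lies in the cone and has trimmed objective $0$. Every minimizer therefore has $\Delta_{\widehat S}=e_{\widehat S}$, and
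\[
\|\Delta_{\widehat S}\|^2\ge\tfrac1{16}\big(h-\#\{i:|e_i|\le1/4\}\big).
\]
Since $\PP(|e_i|\le1/4)<1/4$, the expectation is at least $n/64$.\pend

\begin{thebibliography}{99}\small
\bibitem{ACG} Alfons, A., Croux, C. and Gelper, S. (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. \emph{Ann. Appl. Stat.} 7.
\bibitem{BBS} Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207. arXiv:1403.6057.
\bibitem{BJK} Bhatia, K., Jain, P. and Kar, P. (2015). Robust regression via hard thresholding. \emph{NeurIPS}.
\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{CS} Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4.
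\bibitem{CWW} Clarkson, K. L., Wang, R. and Woodruff, D. P. (2019). Dimensionality reduction for Tukey regression. \emph{ICML}. arXiv:1905.05376.
\bibitem{CLM} Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{ITCS}.
\bibitem{KM} Klartag, B. and Milman, E. (2022). Regular random sections of convex bodies and the random quotient-of-subspace theorem. \emph{J. Funct. Anal.}
\bibitem{KHF} Kurnaz, F. S., Hoffmann, I. and Filzmoser, P. (2018). Robust and sparse estimation methods for high-dimensional linear and logistic regression. \emph{Chemometr. Intell. Lab. Syst.} 172.
\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{LRS} Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.
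\bibitem{MBM} Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46.
\bibitem{Mil} Milman, V. D. (1986). In\'egalit\'e de Brunn--Minkowski inverse et applications \`a la th\'eorie locale des espaces norm\'es. \emph{C. R. Acad. Sci. Paris} 302.
\bibitem{Mou} Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
\bibitem{MVZ} Mourtada, J., Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.
\bibitem{Pis} Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.
\bibitem{Rou} Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79.
\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
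\bibitem{YLA} Yang, E., Lozano, A. C. and Aravkin, A. (2018). A general family of trimmed estimators for robust high-dimensional data analysis. \emph{Electron. J. Stat.} 12.
\bibitem{Zuo} Zuo, Y. (2025). Non-asymptotic analysis of the performance of the penalized least trimmed squares in sparse models. arXiv preprint, January 2025.
\end{thebibliography}

\end{document}
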